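\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\newtheorem{exmp}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\str}{\mathrm{str}}
\newcommand{\band}{\mathrm{band}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Price of Structured Factors in Kronecker Approximations of Blurring Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Image restoration methods such as structured FISTA replace the blurring matrix by a sum of $s$ Kronecker products with Toeplitz or Toeplitz-plus-Hankel factors. In the Frobenius norm nothing is lost by requiring such factors. We ask what is lost in the spectral norm, which governs the perturbation of the Tikhonov functional. Consider $n\times n$ images with zero boundary condition, point spread functions (PSFs) of radius $d<n$, and $1\le s\le d/2$. We prove that the worst-case ratio between the best errors with Toeplitz factors and with arbitrary factors has exact order $\min\{\sqrt s,\log\nu/\log\log\nu\}$, where $\nu=16n/(n-d)$. On large images, with PSFs that reach almost across the image, Toeplitz factors can require exponentially more terms. For the reflective boundary condition the ratio is at most $4$. These statements allow the factors to be wider than the PSF. If the factors must keep its radius, $d\ge3^s$ and $n>2d$, then the worst-case ratio has order $\sqrt s$ under both boundary conditions. All lower bounds use nonnegative PSFs.
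\end{abstract}

\begin{keywords}
image restoration, Kronecker product approximation, spectral norm, Toeplitz matrix, boundary condition
\end{keywords}

\section{Introduction}\label{sec:intro}
Images in astronomy, microscopy and photography are degraded by blur and noise. When the blur is spatially invariant, it is described by a single point spread function (PSF), and an observed $n\times n$ image $b$ is related to the true image $x$ by $b=Ax+\text{noise}$ with $A\in\R^{n^2\times n^2}$. Since $A$ is ill-conditioned, one usually minimizes a Tikhonov functional
\[
\Phi_A(x;b)=\frac12\|Ax-b\|_2^2+\frac{\lambda^2}{2}\|x\|_2^2 .
\]

The structured FISTA (sFISTA) of Chen, Nagy, Xi and Yu \cite{CNXY} speeds up this minimization with two structures. It first replaces $A$ by a short sum
\begin{equation}\label{eq:sum}
B=\sum_{i=1}^sK_i\otimes H_i,\qquad K_i,H_i\in\R^{n\times n},
\end{equation}
and it then uses the Toeplitz or Toeplitz-plus-Hankel form of the factors to multiply quickly. The second structure appears to be free, because a sum \eqref{eq:sum} closest to $A$ in the Frobenius norm can always be chosen with such factors \cite{VLP,KN,NNP}.

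The error bound for sFISTA \cite[Theorem 3.3]{CNXY} is stated in terms of $\|A-B\|_F$, but its proof needs only $\|A-B\|_2$. This is the natural measure. Expanding the squares and choosing the sign of $b$ gives
\[
\|A-B\|_2\le\max_{\|x\|_2,\|b\|_2\le1}|\Phi_A(x;b)-\Phi_B(x;b)|\le\Big(1+\frac{\|A\|_2+\|B\|_2}{2}\Big)\|A-B\|_2 .
\]
We therefore ask: \emph{is the second structure still free in the spectral norm?} Arbitrary factors describe spatially varying operators, so the question is whether a spatially invariant blur can be approximated much better by a spatially varying one.

To our knowledge this has not been studied. Recent work on structured Kronecker sums concerns the Frobenius norm or the exact Kronecker rank \cite{KS,FEK}. Dressler, Uschmajew and Chandrasekaran \cite{DUC} compute spectral-norm approximations with unrestricted factors. They also show that the Frobenius-optimal sum, which is trivially within a factor $n$ of the best spectral error, can lose a factor of that order on general matrices. General tools give a loss of order $s$. This follows from Pisier's theorem that $s$-dimensional matrix spaces admit projections of completely bounded norm at most $\sqrt s$ \cite{Pisier}. The same order appears for skeleton approximation in the entrywise norm \cite{OZ,Ullrich}, which corresponds to diagonal factors.

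We determine the loss up to absolute constants. Under the zero boundary condition, for PSFs of radius $d<n$ and $1\le s\le d/2$, requiring Toeplitz factors multiplies the best error in the worst case by a factor of order
\begin{equation}\label{eq:main}
\min\Big\{\sqrt s,\ \frac{\log\nu}{\log\log\nu}\Big\},\qquad \nu=\frac{16n}{n-d}
\end{equation}
(Theorem \ref{thm:main}). For general block Toeplitz matrices with Toeplitz blocks we have $d=n-1$, and the order is $\min\{\sqrt s,\log n/\log\log n\}$. In that class, and for large $n$, making up the loss with extra terms can take exponentially many of them (Theorem \ref{thm:exp}).

The usual case $n>2d$ of a centered PSF depends on how wide the factors may be. If they may be wider than the PSF, the loss is at most $9$ for the zero boundary condition and at most $4$ for the reflective one (Theorem \ref{thm:const}). In \cite{CNXY,KN,NNP} the factors are confined to the array that stores the PSF. With that restriction, and with $d\ge3^s$, the worst-case loss again has order $\sqrt s$ (Theorem \ref{thm:band}).

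The closest earlier result to \eqref{eq:main} comes from operator theory. Kislyakov \cite{Kis} showed that the least norm of a linear projection from the matrices supported on the first $N$ antidiagonals onto the Hankel ones lies between constant multiples of $(\log N/\log\log N)^{1/2}$ and $(\log N)^{1/2}$. Bounds of this type give neither half of \eqref{eq:main}. The norm of a map does not control the norm of its tensor square, and a best structured approximation need not come from a linear map.

Section \ref{sec:setup} describes the structured factors and defines the errors to be compared. Section \ref{sec:upper} converts an arbitrary Kronecker sum into a structured one and proves the upper bounds. Section \ref{sec:lower} gives the matching examples, and Section \ref{sec:end} lists what remains open.

\section{Blurring Matrices and Structured Factors}\label{sec:setup}
We index pixels by $0\le a<n$ and write $\delta_a$ for the unit vectors. Intervals of indices consist of integers. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_*$ the nuclear norm. Constants in $O(\cdot)$ are absolute.

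Let $S_j\in\R^{n\times n}$ be the shift by $j$ pixels. Under the zero boundary condition, $(S_j)_{ab}=1$ if $a-b=j$, and the other entries vanish. Under the reflective boundary condition, $S_j=\Pi U^jR$. Here $R:\R^n\to\R^{2n}$ appends the mirror image of a vector, $U$ is the cyclic shift on $\R^{2n}$, and $\Pi$ keeps the first $n$ entries. The span of all $S_j$ is the space of \emph{structured} matrices. It consists of all Toeplitz matrices in the first case and of certain Toeplitz-plus-Hankel matrices in the second.

A PSF of radius $d<n$ is a real array $P=(p_{ij})_{|i|,|j|\le d}$, and its blurring matrix is
\[
A(P)=\sum_{i,j}p_{ij}\,S_i\otimes S_j .
\]
We compare three infima of $\|A-B\|$ over the sums \eqref{eq:sum}:
\begin{itemize}
\item $e_s(A)$, where the factors are arbitrary;
\item $e_s^{\str}(A)$, where the factors are structured;
\item $e_s^{\band}(A)$, where the factors lie in $\operatorname{span}\{S_j:|j|\le d\}$.
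\end{itemize}
Clearly $e_s\le e_s^{\str}\le e_s^{\band}$. In the last two cases $B=A(Q)$ for an array $Q$ of rank at most $s$. In the Frobenius norm the three errors agree, because projecting all factors orthogonally does not increase the error.

For the zero boundary condition it is convenient to pass to \emph{Hankel form}. Let $J$ be the reversal matrix. For $1\le t<2n$ let $\Gamma_t$ have ones where $a+b+1=t$ and zeros elsewhere. Then $S_jJ=\Gamma_{n+j}$ and $J\Gamma_tJ=\Gamma_{2n-t}$. Multiplication by $J\otimes J$ preserves norms and numbers of terms. We may therefore work with matrices $\sum p_{tt'}\Gamma_t\otimes\Gamma_{t'}$ and Hankel factors. Radius $d$ then means $t,t'\in[n-d,n+d]$.

\section{Restoring the Structure}\label{sec:upper}
This section gives two ways to turn an arbitrary sum \eqref{eq:sum} into a structured one of the same length. The first loses $O(\sqrt s)$ and works for any linear structure. The second averages the factors, and its loss does not depend on $s$.

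\subsection{A bound in terms of the number of terms}
Let $\mathcal Q$ be the convex hull of the bilinear forms $q(X,Y)=\tr(\alpha X\beta Y^T)$ on $\R^{n\times n}$, where $\alpha,\beta$ are symmetric positive semidefinite with $\|\alpha\|_F,\|\beta\|_F\le1$. It is a compact set of positive semidefinite forms. For $s$-tuples $K,H$ of matrices and $G\in\R^{s\times s}$, put
\[
[K]^2=\max_{q\in\mathcal Q}\sum_iq(K_i,K_i),\qquad \langle K,G,H\rangle=\sum_{i,j}G_{ij}K_i\otimes H_j .
\]
The next lemma is a real form of Haagerup's Cauchy--Schwarz inequality and of Pisier's factorization through the operator Hilbert space; see \cite{Pisier}. We include a proof.

\begin{lemma}\label{lem:oh}
{\rm(i)} $\|\langle K,G,H\rangle\|\le\|G\|\,[K]\,[H]$.

{\rm(ii)} Every $s$-dimensional subspace of $\R^{n\times n}$ has a basis $K$ with $[K]\le\sqrt s$ and linear functionals $\varphi_i$ on $\R^{n\times n}$ such that $\varphi_i(K_j)=\delta_{ij}$ and, for every $E\in\R^{n^2\times n^2}$, the tuple $V_i=(\varphi_i\otimes\id)E$ satisfies $[V]\le\|E\|$.
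\end{lemma}
\begin{proof}
(i) Replacing $H_i$ by $\sum_jG_{ij}H_j$ multiplies $[H]$ by at most $\|G\|$, so we may take $G=I$. Let $\|X\|_F=\|Y\|_F=1$. Split their SVDs as $X=X_1X_2^T$ and $Y=Y_1Y_2^T$, giving each factor the square roots of the singular values. Then $\|X_lX_l^T\|_F=\|Y_lY_l^T\|_F=1$ for $l=1,2$, and
\[
\operatorname{vec}(Y)^T\Big(\sum_iK_i\otimes H_i\Big)\operatorname{vec}(X)=\sum_i\langle Y_1^TH_iX_1,\;Y_2^TK_iX_2\rangle_F\le[H]\,[K].
\]

(ii) Choose $q_0\in\mathcal Q$ to maximize the Gram determinant of a fixed basis of the subspace. The maximum is positive, as $\alpha=\beta=I/\sqrt n$ shows. Let $K$ be a $q_0$-orthonormal basis and $\varphi_i=q_0(K_i,\cdot)$. For $q\in\mathcal Q$, differentiating the determinant along the segment from $q_0$ to $q$ gives $\sum_iq(K_i,K_i)\le s$. By Bessel's inequality, $\sum_iq(V_i,V_i)\le(q_0\otimes q)(E,E)$. The right side is a convex combination of numbers $\tr\big((\alpha\otimes\alpha')E(\beta\otimes\beta')E^T\big)$, each of which is at most $\|E\|^2$.
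\end{proof}

Projecting both factors with this lemma would lose a factor of order $s$. To reach $\sqrt s$ we combine it with the truncated core matrix of Goreinov, Tyrtyshnikov and Zamarashkin \cite{GTZ}.

\begin{theorem}\label{thm:sqrt}
Let $\mathcal X,\mathcal Y$ be subspaces of $\R^{n\times n}$ and $A\in\mathcal X\otimes\mathcal Y$. The infimum of $\|A-B\|$ over the sums \eqref{eq:sum} with $K_i\in\mathcal X$ and $H_i\in\mathcal Y$ is at most $(1+4\sqrt s)\,e_s(A)$. In particular, every blurring matrix satisfies
\[
e_s^{\str}(A)\le e_s^{\band}(A)\le(1+4\sqrt s)\,e_s(A).
\]
\end{theorem}
\begin{proof}
Let $B$ be any sum \eqref{eq:sum}, $E=A-B$ and $\eps>\|E\|$. The case $B=0$ is trivial. After decreasing $s$, we may assume that the left factors and the right factors each span an $s$-dimensional space. Lemma \ref{lem:oh} gives bases $K,H$ of these spaces and functionals $\varphi_i,\psi_j$. Write $B=\langle K,\hat B,H\rangle$. The tuples $W_j=(\id\otimes\psi_j)E$ and $V_i=(\varphi_i\otimes\id)E$ satisfy $[W],[V]\le\eps$. The corresponding slices of $A$ are
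\[
K'_j=(\id\otimes\psi_j)A=\sum_i\hat B_{ij}K_i+W_j\in\mathcal X,\qquad
H'_i=(\varphi_i\otimes\id)A=\sum_j\hat B_{ij}H_j+V_i\in\mathcal Y .
\]
Discard the singular values of $\hat B$ below $\tau=\eps/\sqrt s$, and let $G$ be the pseudoinverse of the result. Then $\|\hat BG\hat B-\hat B\|\le\tau$, $\|G\|\le1/\tau$ and $\|\hat BG\|,\|G\hat B\|\le1$. The matrix $B'=\langle K',G,H'\rangle$ is a sum of $s$ products with factors in $\mathcal X$ and $\mathcal Y$, and
\[
B'-B=\langle K,\hat BG\hat B-\hat B,H\rangle+\langle K,\hat BG,V\rangle+\langle W,G\hat B,H\rangle+\langle W,G,V\rangle .
\]
Hence $\|B'-B\|\le s\tau+2\sqrt s\,\eps+\eps^2/\tau=4\sqrt s\,\eps$.
\end{proof}

\subsection{Averaging the factors}
Suppose that a real linear map $\mathcal P$ takes every matrix to a structured one and fixes $S_j$ for $|j|\le d$. If the PSF has radius $d$, then
\begin{equation}\label{eq:proj}
A-\sum_i\mathcal P(K_i)\otimes\mathcal P(H_i)=(\mathcal P\otimes\mathcal P)(A-B).
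\end{equation}
We thus need a bound on maps that behaves well under tensor products. For a finite family $y$ of complex vectors, let $\beta(y)$ be the norm of the matrix having them as columns. Call a map \emph{elementary} if it is written as
\begin{equation}\label{eq:elem}
X\mapsto\sum_\omega\sum_{i,j}\big(v_{\omega ij}^TXu_\omega\big)\,\eta_{\omega i}\,\xi_{\omega j}^T
\end{equation}
with finitely many complex vectors. The \emph{cost} of this representation is
\[
\beta(\eta)\,\beta(\xi)\,\max_\omega\Big(\|u_\omega\|\;\beta\big((v_{\omega ij})_{i,j}\big)\Big).
\]
Let $\kappa(\mathcal P)$ be the infimum of the total cost over all ways to write $\mathcal P$ as a sum of elementary maps. Multiplying the argument or the value of $\mathcal P$ by $J$ does not change $\kappa$.

\begin{lemma}\label{lem:kappa}
$\|(\mathcal P\otimes\mathcal P)(E)\|\le\kappa(\mathcal P)^2\,\|E\|$ for all $E$.
\end{lemma}
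\begin{proof}
The value of \eqref{eq:elem} is $Y\operatorname{diag}(C_\omega)\,\Xi^T$, where $Y$ and $\Xi$ have columns $\eta_{\omega i}$ and $\xi_{\omega j}$, and $C_\omega=(v_{\omega ij}^TXu_\omega)_{i,j}$. Since $\|C_\omega\|\le\|C_\omega\|_F\le\beta((v_{\omega ij})_{i,j})\|X\|\|u_\omega\|$, the norm of an elementary map is at most its cost. The tensor product of two elementary maps is elementary: take the tensor products of the vectors of each of the four kinds. Its cost is the product of the two costs. Expanding $\mathcal P\otimes\mathcal P$ finishes the proof.
\end{proof}

Our building blocks are Fej\'er means in Hankel form. For an interval $I\subset[0,n)$ put $f_I(z)=\sum_{a\in I}z^a\delta_a$, and let $f=f_{[0,n)}$. In the rest of this section $z$ runs over the $2n$th roots of unity. Then $(2n)^{-1}\sum_zf_I(z)f_I(z)^*$ is the coordinate projector onto $I$. For $I=[a_0,a_0+\ell)$ and $I'=[b_0,b_0+\ell)$ define
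\begin{equation}\label{eq:fejer}
\mathcal F_{I,I'}(X)=\frac1\ell\sum_{a\in I,\,b\in I'}X_{ab}\,\Gamma_{a+b+1}
=\frac1{2n\ell}\sum_z\big(f_I(z)^TXf_{I'}(z)\big)\,f(\bar z)f(\bar z)^T .
\end{equation}
The second expression is elementary of cost $1$. We say that a map has \emph{multiplier} $w$ if it sends each $\Gamma_t$ to $w(t)\Gamma_t$. The multiplier of \eqref{eq:fejer} is the tent $(1-|t-t_0|/\ell)_+$ with $t_0=a_0+b_0+\ell$.

Let $\mathcal G_\ell=\ell\,\mathcal F_{[n-\ell,n),[0,\ell)}$ and $\mathcal G_0=0$. For $0\le p<q\le n$, the de la Vall\'ee Poussin mean $\mathcal V_{p,q}=(\mathcal G_q-\mathcal G_p)/(q-p)$ satisfies
\begin{equation}\label{eq:vp}
\kappa(\mathcal V_{p,q})\le\frac{q+p}{q-p}.
\end{equation}
Its multiplier is $1$ for $|t-n|\le p$, is $0$ for $|t-n|\ge q$, and is linear in between. Its values lie in $\operatorname{span}\{\Gamma_t:|t-n|<q\}$.

\begin{theorem}\label{thm:const}
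Let $A$ be the blurring matrix of a PSF of radius $d$, where $1\le d<n$, and let $s\ge1$.

{\rm(i)} Under the zero boundary condition, $e_s^{\str}(A)\le\big(\frac{n+d}{n-d}\big)^2e_s(A)$. If $n\ge2d$, then the best error with factors in $\operatorname{span}\{S_j:|j|<2d\}$ is at most $9e_s(A)$.

{\rm(ii)} Under the reflective boundary condition, $e_s^{\str}(A)\le4e_s(A)$.
\end{theorem}
\begin{proof}
For (i), apply \eqref{eq:proj}, Lemma \ref{lem:kappa} and \eqref{eq:vp} to $\mathcal V_{d,n}$ and $\mathcal V_{d,2d}$.

For (ii), let $\phi_z=(2n)^{-1/2}(z^a)_{0\le a<2n}$ be the eigenvectors of $U$, and put $\eta_z=\Pi\phi_z$ and $u_z=R^T\phi_z$. Then $u_{-1}=0$, and the structured matrices are exactly the sums $X=\sum_{z\ne-1}c_z\eta_zu_z^*$ with $c_{\bar z}=\overline{c_z}$. From $Ru_z=\phi_z+\bar z\phi_{\bar z}$ we obtain $Xu_z=c_z\eta_z+\bar zc_{\bar z}\eta_{\bar z}$. We have $\|\eta_z\|^2=1/2$ and $\|u_1\|^2=2$. For $z\ne\pm1$ we also have $\|u_z\|=1$ and $\eta_z^*\eta_{\bar z}=0$. Hence $c_z=v_z^*Xu_z$, where $v_1=\eta_1$ and $v_z=2\eta_z$ otherwise. It follows that
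\[
\mathcal P(X)=\sum_{z\ne-1}(v_z^*Xu_z)\,\eta_zu_z^*
\]
is a real projection onto the structured matrices. Since $\|u_z\|\|v_z\|\le\sqrt2$, $\beta(\eta)\le1$ and $\beta(u)\le\|R\|=\sqrt2$, its cost is at most $2$.
\end{proof}

\subsection{Averaging at many scales}
The bound in Theorem \ref{thm:const}(i) is of order $n^2$ when $d=n-1$. To improve it, we average each antidiagonal only over a thin strip at the edge of the matrix, and we let the width of the strip grow in large geometric steps.

\begin{theorem}\label{thm:log}
Let $n\ge3$, $0\le d<n$ and $\nu=16n/(n-d)$. Under the zero boundary condition, every blurring matrix with a PSF of radius $d$ satisfies, for all $s\ge1$,
\[
e_s^{\str}(A)\le O\Big(\frac{\log\nu}{\log\log\nu}\Big)\,e_s(A).
\]
\end{theorem}
\begin{proof}
We work in Hankel form. Put $\Delta=n-d$, $M=\lceil(\log\nu)^{1/3}\rceil\ge2$, $\ell_0=\max\{1,\lfloor\Delta/3\rfloor\}$ and $\ell_m=M^m\ell_0$. Let $k\ge0$ be the largest integer with $3\ell_k\le n$. As $\ell_0\ge\Delta/5$, we have $M^k\le\nu$. Hence both $k$ and $M^2$ are $O(\log\nu/\log\log\nu)$. By \eqref{eq:proj} and Lemma \ref{lem:kappa}, it suffices to find a real Hankel-valued map $\mathcal P$ with multiplier $1$ on $[\Delta,2n-\Delta]$ and $\kappa(\mathcal P)=O(\sqrt k+M)$.

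Let $\chi_m(t)$ be $0$ for $t\le2\ell_m$, be $1$ for $t\ge3\ell_m$, and be linear in between. The function $\chi_m-\chi_{m+1}$ is piecewise linear with knots at multiples of $\ell_m$. Its values $w_{m,\alpha}$ at the points $\alpha\ell_m$ lie in $[0,1]$ and vanish unless $3\le\alpha<3M$. For $0\le m<k$ and $1\le i\le3M$ let $I_{m,i}=[(i-1)\ell_m,i\ell_m)\subset[0,n)$, and define
\[
\mathcal C=\sum_{m=0}^{k-1}\ \sum_{\alpha=3}^{3M-1}w_{m,\alpha}\,\mathcal F_{I_{m,\alpha},I_{m,1}} .
\]
Linear interpolation shows that $\mathcal C$ has multiplier $\chi_0-\chi_k$, which vanishes for $t\ge n$. Therefore
\[
\mathcal P(X)=\mathcal C(X)+J\,\mathcal C(JXJ)\,J+\mathcal V_{n-3\ell_k,\,n-2\ell_k}(X)
\]
has multiplier $\chi_0(\min\{t,2n-t\})$. If $\Delta\ge3$, this equals $1$ on $[\Delta,2n-\Delta]$. If $\Delta\le2$, we add four maps \eqref{eq:fejer} with $\ell=1$ to restore $t=1,2,2n-2,2n-1$. Since $n<3M\ell_k$, inequality \eqref{eq:vp} gives $\kappa(\mathcal P)\le2\kappa(\mathcal C)+6M+4$.

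It remains to bound $\kappa(\mathcal C)$. The values of $\mathcal F_{I_{m,\alpha},I_{m,1}}$ are supported on the antidiagonals $|t-\alpha\ell_m|<\ell_m$. These are covered by the blocks $I_{m,i}\times I_{m,j}$ with $i+j-2\le\alpha\le i+j$. Restricting \eqref{eq:fejer} to those blocks puts $\mathcal C$ in the form \eqref{eq:elem}, with $\omega=(m,z)$, $1\le i,j\le3M$ and
\[
u_\omega=\frac{f_{I_{m,1}}(z)}{\sqrt{\ell_m}},\qquad
v_{\omega ij}=\sum_{\alpha=i+j-2}^{i+j}w_{m,\alpha}\frac{f_{I_{m,\alpha}}(z)}{\sqrt{\ell_m}},\qquad
\eta_{\omega i}=\xi_{\omega i}=\frac{f_{I_{m,i}}(\bar z)}{\sqrt{2n}} .
\]
Terms with $w_{m,\alpha}=0$ are omitted, so $v_{\omega11}=0$. We split $\mathcal C$ into three elementary maps, given by the ranges $\{i\ge2,\ j=1\}$, $\{i=1,\ j\ge2\}$ and $\{i,j\ge2\}$.

Each pixel lies in at most $k$ of the intervals $I_{m,1}$ and in at most three of the intervals $[\ell_m,3M\ell_m)$. Thus
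\[
\beta\big((\eta_{\omega1})_\omega\big)\le\sqrt k,\qquad\beta\big((\eta_{\omega i})_{\omega,\,i\ge2}\big)\le\sqrt3 .
\]
For fixed $\omega$, the vectors $f_{I_{m,\alpha}}(z)/\sqrt{\ell_m}$ are orthonormal, and each $v_{\omega ij}$ involves at most three of them, with coefficients in $[0,1]$. Each of them occurs in at most three $v_{\omega ij}$ in the first range, likewise in the second, and in at most $9M$ in the third. The Schur test bounds $\beta((v_{\omega ij})_{i,j})$ by $3$, $3$ and $3\sqrt{3M}$, respectively. Hence $\kappa(\mathcal C)\le6\sqrt{3k}+9\sqrt{3M}$.
\end{proof}

\subsection{Computational cost}
The maps used for the zero boundary condition read each entry of a factor a bounded number of times. They therefore convert a given sum \eqref{eq:sum}, such as the output of the method in \cite{DUC}, in $O(sn^2)$ operations. Afterwards an sFISTA step takes $O(sn^2\log n)$ operations with FFTs, compared with $O(sn^3)$ for dense factors. This count does not depend on the width of the factors, so the widening in Theorem \ref{thm:const} does not change its order.

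\section{Extremal Examples}\label{sec:lower}
We now show that the bounds of Section \ref{sec:upper} have the right order. Both examples use the inequality $\|W\|_*\le\sqrt{\operatorname{rank}W}\,\|W\|_F$, in the way it is used for perturbed identity matrices \cite{Alon}. They also use the fact that a few very bright points of the PSF take up an equal number of terms.

\begin{lemma}\label{lem:anchor}
Suppose that
\[
\begin{pmatrix}\Theta I_h+F_{11}&F_{12}\\F_{21}&Q_{22}\end{pmatrix}
\]
has rank at most $h+r$ and that $\|F_{ij}\|_F\le\eps<\Theta$. Then every submatrix $W$ of $Q_{22}$ satisfies
\[
\|W\|_*\le\sqrt r\,\|W\|_F+(1+\sqrt r)\,\frac{\eps^2}{\Theta-\eps}.
\]
\end{lemma}
\begin{proof}
The Schur complement $Q_{22}-F_{21}(\Theta I_h+F_{11})^{-1}F_{12}$ has rank at most $r$. It differs from $Q_{22}$ by at most $\eps^2/(\Theta-\eps)$ in the nuclear norm, and so also in the Frobenius norm. Both facts pass to submatrices.
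\end{proof}

\begin{exmp}\label{ex:one}\rm
We use the zero boundary condition and Hankel form. Fix integers $N\ge2$ and $k,\Delta\ge1$, put $L_m=\Delta(2N)^m$, and assume $n\ge L_k$. Define triangular weights $\theta_j$, $2\le j\le2N$, by
\[
\theta(z)=\sum_j\theta_jz^j=\Big(\frac1N\sum_{a=1}^Nz^a\Big)^2 .
\]
They satisfy $0\le N\theta_j\le1$, $\sum_j\theta_j=1$ and $N\sum_j\theta_j^2=(2N^2+1)/(3N^2)\in[2/3,1]$. Let
\[
A=\sum_{j=2}^{2N}\theta_j\,T_j\otimes T_j,\qquad T_j=\sum_{m=0}^{k-1}\Gamma_{jL_m}.
\]
The numbers $jL_m$ are distinct and lie in $[\Delta,n]$. The PSF is therefore nonnegative and has radius $n-\Delta$. It consists of $k^2$ dotted line segments, one for each pair of scales, and it fits in an $n\times n$ array with its center at a corner. Given a set $\mathcal H$ of $h\ge0$ indices in $[\Delta,n]$ that are not of the form $jL_m$, we also put
\[
A_\Theta=A+\Theta\sum_{t\in\mathcal H}\Gamma_t\otimes\Gamma_t .
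\]
\end{exmp}

Arbitrary factors can approximate $A$ by keeping a sample of the indices $j$ and deleting each segment near the edge of the image. Hankel factors cannot make this deletion, and their errors from all $k^2$ segments accumulate in one column. To make this precise, define the \emph{bias} of a probability distribution $\pi$ on $\mathbb Z_N$ as the largest modulus of $\hat\pi(\zeta)=\sum_a\pi(a)\zeta^{-a}$ over the $N$th roots of unity $\zeta\ne1$.

\begin{lemma}\label{lem:ex}
The matrices of Example \ref{ex:one} have the following properties.

{\rm(i)} $\|A\|\le1+8k/\sqrt N$. If some distribution on $\mathbb Z_N$ has at most $\sigma$ atoms and bias $\mu$, then
\[
e_{2\sigma+h}(A_\Theta)\le e_{2\sigma}(A)\le\mu+\frac{8k}{\sqrt N}.
\]

{\rm(ii)} $\displaystyle\liminf_{\Theta\to\infty}e^{\str}_{k^2+h}(A_\Theta)\ge\frac13-\frac{k}{2\sqrt N}$. For $h=0$ this is a bound on $e^{\str}_{k^2}(A)$.
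\end{lemma}
\begin{proof}
(i) Split $\Gamma_{jL_m}$ into its first $L_m$ columns, its first $L_m$ rows, and the rest. The first part is a partial permutation matrix with rows in $[(j-1)L_m,jL_m)$. The second is its transpose, and the third is supported in $[L_m,L_{m+1})^2$. Summing over $m$ gives $T_j=C_j+C_j^T+D_j$, where $D_j$ is block diagonal and $\|D_j\|\le1$. The row intervals above are disjoint for distinct pairs $(m,j)$. Hence $\|C_j\|^2=k$ and $C_j^TC_{j'}=0$ for $j\ne j'$. In particular $\|T_j\|\le3\sqrt k$, and for any matrices $Y_j$,
\[
\Big\|\sum_j\theta_jC_j\otimes Y_j\Big\|^2=\Big\|\sum_j\theta_j^2\,C_j^TC_j\otimes Y_j^TY_j\Big\|\le\frac kN\max_j\|Y_j\|^2 .
\]
The same bound holds with $C_j^T$ in place of $C_j$ and with the factors interchanged. Since
\[
T_j\otimes T_j-D_j\otimes D_j=(C_j+C_j^T)\otimes T_j+D_j\otimes(C_j+C_j^T),
\]
we obtain
\begin{equation}\label{eq:edge}
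\Big\|A-\sum_j\theta_jD_j\otimes D_j\Big\|\le\frac{8k}{\sqrt N}.
\end{equation}

For any scalars $c_j$, the matrix $\sum_jc_jD_j\otimes D_j$ is block diagonal with blocks indexed by $(m,m')$. Up to a reflection of the column indices, each block is a submatrix of $\sum_jc_jZ^j$, where $Z$ is the translation by $(L_m,L_{m'})$ on $\ell_2(\mathbb Z^2)$. Thus
\begin{equation}\label{eq:symbol}
\Big\|\sum_jc_jD_j\otimes D_j\Big\|\le\max_{|z|=1}\Big|\sum_jc_jz^j\Big| .
\end{equation}
Taking $c_j=\theta_j$ proves the bound on $\|A\|$. Now let $\pi$ be the given distribution and $\tilde\theta_j=N\pi(j\bmod N)\,\theta_j$. At most $2\sigma$ of these weights are nonzero. By Fourier inversion,
\[
\sum_j(\tilde\theta_j-\theta_j)z^j=\sum_{\zeta\ne1}\hat\pi(\zeta)\,\theta(\zeta z),
\]
and by Parseval's identity $\sum_\zeta|\theta(\zeta z)|=1$ for $|z|=1$. So \eqref{eq:edge} and \eqref{eq:symbol} show that $\sum_j\tilde\theta_jD_j\otimes D_j$ is within $\mu+8k/\sqrt N$ of $A$. The $h$ extra terms of $A_\Theta$ can be reproduced exactly.

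(ii) Write $A_\Theta=\sum p_{tt'}\Gamma_t\otimes\Gamma_{t'}$, and let $B=\sum q_{tt'}\Gamma_t\otimes\Gamma_{t'}$ with $\operatorname{rank}(q_{tt'})\le k^2+h$. We may assume $\eps=\|A_\Theta-B\|\le1$. Let $P$ and $Q$ be the two coefficient arrays restricted to $[1,n]^2$. The column $(A_\Theta-B)(\delta_0\otimes\delta_0)$ lists the entries of $P-Q$, so $\|P-Q\|_F\le\eps$.

For each $(m,m')$ consider the submatrix with rows $jL_m$ and columns $j'L_{m'}$, where $2\le j,j'\le2N$. These $k^2$ submatrices are disjoint, and in $P$ each equals $\operatorname{diag}(\theta_j)$. Hence, for some $(m,m')$, the corresponding submatrix $W$ of $Q$ satisfies
\[
\|W\|_F\le\frac1{\sqrt N}+\frac\eps k .
\]
Take the unit vectors $y=N^{-1/2}\sum_{a=1}^N\delta_{aL_m-1}\otimes\delta_{aL_{m'}-1}$ and $x=N^{-1/2}\sum_{b=1}^N\delta_{bL_m}\otimes\delta_{bL_{m'}}$. Then
\[
\eps\ge y^T(A_\Theta-B)x=\sum_jN\theta_j(\theta_j-W_{jj})\ge\frac23-\|W\|_* .
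\]
Lemma \ref{lem:anchor}, applied to $Q$ with the indices in $\mathcal H$ listed first, gives $\|W\|_*\le k\|W\|_F+(1+k)/(\Theta-1)$. Combining the three estimates yields $2\eps\ge2/3-k/\sqrt N-(1+k)/(\Theta-1)$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $d<n$, $1\le s\le d/2$ and $\nu=16n/(n-d)$. Let $\rho(n,d,s)$ be the least constant such that $e_s^{\str}(A)\le\rho(n,d,s)\,e_s(A)$ for all blurring matrices with zero boundary condition and a PSF of radius $d$. There are absolute constants $c_1,c_2>0$ such that
\[
c_1\min\Big\{\sqrt s,\frac{\log\nu}{\log\log\nu}\Big\}\le\rho(n,d,s)\le c_2\min\Big\{\sqrt s,\frac{\log\nu}{\log\log\nu}\Big\}.
\]
The same holds if only nonnegative PSFs are admitted.
\end{theorem}
\begin{proof}
Theorems \ref{thm:sqrt} and \ref{thm:log} give the upper bound. For the lower bound, let $k\ge1$ be the largest integer with $k^2\le s$ and $k^{4k}\le\nu/16$. It is at least a constant multiple of the minimum in the statement, so it suffices to show $\rho\ge k/176$. The identity array has rank $2d+1>s$, so its blurring matrix has $e_s>0$. This gives $\rho\ge1$, and we may assume $k>30$.

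By Bertrand's postulate there is a prime $p$ with $k^2/4<p\le k^2/2$. Put $N=p(p-1)$ and $\Delta=n-d$. Then $2N\le k^4$, so $L_k\le n$ and Example \ref{ex:one} applies. Let $\gamma$ be a primitive root modulo $p$, and let $\pi$ be uniform on Ruzsa's set \cite{Ruzsa}
\[
\{(a,\gamma^a):a\in\mathbb Z_{p-1}\}\subset\mathbb Z_{p-1}\times\mathbb Z_p\cong\mathbb Z_N .
\]
The sum of a nontrivial character over this set is $0$, $-1$, or a Gauss sum of modulus $\sqrt p$. Since $\sqrt N\ge p-1\ge k^2/5$, the bias is at most $4/k$, and $k/\sqrt N\le5/k$. The number of atoms is less than $k^2/2$.

The interval $[\Delta,n]$ has $d+1$ elements. Fewer than $2Nk$ of them have the form $jL_m$, and $d\ge(2N)^k-1\ge4Nk$. We can therefore choose $\mathcal H$ with $h=s-k^2\le d/2$ elements. For large $\Theta$, Lemma \ref{lem:ex} gives $e_s(A_\Theta)\le44/k$ and $e_s^{\str}(A_\Theta)\ge1/4$.
\end{proof}

One might hope to make up this loss with a few more Toeplitz terms. The same example shows that exponentially many can be needed, even at a fixed level of accuracy.

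\begin{theorem}\label{thm:exp}
Let $0<\eps\le1/2$ and $r\ge1$. For every sufficiently large $n$ there is a nonnegative PSF of radius $n-1$ whose blurring matrix, under the zero boundary condition, satisfies
\[
\|A\|\le1,\qquad e_r^{\str}(A)\ge\frac14,\qquad e_s(A)\le\eps\quad\text{for some } s=O\big(\eps^{-2}\log(r/\eps)\big).
\]
\end{theorem}
\begin{proof}
In Example \ref{ex:one} take $\Delta=1$, $h=0$, $k=\lceil\sqrt r\,\rceil$, $N=\lceil(16k/\eps)^2\rceil$ and $n\ge(2N)^k$. By Hoeffding's inequality and a union bound over $\zeta$, the empirical distribution of $\sigma=O(\eps^{-2}\log N)$ independent uniform elements of $\mathbb Z_N$ has bias at most $\eps/2$ with positive probability. Lemma \ref{lem:ex} gives $\|A\|\le5/4$, $e_{2\sigma}(A)\le\eps$ and $e_r^{\str}(A)\ge1/3-1/64$. Now multiply $A$ by $4/5$.
\end{proof}

The second example concerns a centered PSF. It shows that Theorem \ref{thm:const} fails when the factors cannot be wider than the PSF. We use Nehari's theorem \cite{Nehari}: if the infinite matrix $(\gamma_{a+b+1})_{a,b\ge0}$ has norm at most $c$, then some function on the unit circle that is bounded by $c$ has Fourier coefficients $\gamma_j$ for all $j\ge1$.

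\begin{exmp}\label{ex:two}\rm
Let $h\ge1$, $d\ge3^h$ and $\Lambda=\{1,3,\dots,3^{h-1}\}$. For $j\ge1$ put $\gamma_j=h^{-1/2}$ if $j\in\Lambda$ and $\gamma_j=0$ otherwise. The lower triangular part of $(\gamma_{a+b+1})$ has at most one nonzero entry in each row and at most $h$ in each column, so its norm is at most $1$. By transposition the same bound holds for the strictly upper triangular part. Nehari's theorem extends $(\gamma_j)$ to the Fourier coefficients of a function $\phi$ bounded by $2$. Replacing $\phi(z)$ by $(\phi(z)+\overline{\phi(\bar z)})/2$ makes all $\gamma_j$ real.

Put $\omega_j=(1-|j|/d)_+$ and $g_j=\omega_j\gamma_j$. Fej\'er means do not increase the supremum norm, so
\begin{equation}\label{eq:g}
\Big|\sum_jg_jz^j\Big|\le2\quad\text{and}\quad\Big|\sum_j\omega_jg_jz^j\Big|\le2\qquad(|z|=1).
\end{equation}
Let $P_0$ have the entries $g_j$ at the positions $(d+j,j)$ for $-d<j\le0$. Let $P_1$ have ones at the positions $(-j,j)$ for $j\in\Lambda$. All their other entries are zero. With $\mathbf 1$ the array of ones on $[-d,d]^2$ and $\Theta>0$, the PSF
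\[
P=P_0+2\cdot\mathbf 1+\Theta P_1
\]
is nonnegative and has radius $d$.
\end{exmp}

The last step of the following proof is the Riesz product argument of Drury and M\'ela \cite{Drury,Mela}.

\begin{theorem}\label{thm:band}
Let $s\ge2$, $d\ge3^{s-1}$ and $n>2d$. Under either boundary condition there is a nonnegative PSF of radius $d$ whose blurring matrix satisfies
\[
e_s(A)\le4,\qquad e_s^{\band}(A)\ge\frac{\sqrt{s-1}}6-2,\qquad
e_r^{\band}(A)\ge\frac{\sqrt{s-1}}{7\log_2(r+1)}-2\quad\text{for all }r\ge1 .
\]
\end{theorem}
\begin{proof}
Take $A=A(P)$ from Example \ref{ex:two} with $h=s-1$, and let $E=\sum_{|j|<d}g_jS_{d+j}\otimes S_j$. Under the zero boundary condition, $E$ is a submatrix of a convolution operator whose symbol is bounded by $2$. Under the reflective one, it is such a periodic convolution multiplied by $\Pi\otimes\Pi$ and $R\otimes R$. In both cases $\|E\|\le4$. Moreover,
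\[
A-E=2A(\mathbf 1)+\sum_{j\in\Lambda}(\Theta S_{-j}-g_jS_{d+j})\otimes S_j
\]
has $s$ terms. Hence $e_s(A)\le4$.

Let $Q$ be an array on $[-d,d]^2$ of rank at most $r$, and let $\eps=\|A(P-Q)\|$. We may assume $\eps\le\sqrt h$. For $|j|\le d$, the two versions of $S_j$ agree at all entries $(a,b)$ with $d\le a+b\le3d$, and we use only such entries. The column of $A(P-Q)$ that belongs to the pixel $(d,d)$ contains all entries of $P-Q$, so $\|P-Q\|_F\le\eps$.

Let $W$ be the submatrix of $Q-2\cdot\mathbf 1$ with rows in $[1,d]$ and columns in $[1-d,0]$. Write $w_j$ for its diagonal entry at $(d+j,j)$. On this submatrix $P-Q=P_0-W$, and $\|P_0\|_F\le2$ by \eqref{eq:g}. Thus $\|W\|_F\le\eps+2$. For $|z|=1$ and $c=\lceil d/2\rceil$, take the unit vectors
\[
y=d^{-1/2}\sum_{a=0}^{d-1}z^a\,\delta_{d+a}\otimes\delta_{c+a},\qquad
x=d^{-1/2}\sum_{b=0}^{d-1}z^{-b}\,\delta_b\otimes\delta_{c+b}.
\]
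Then $y^TA(P-Q)x=\sum_{-d<j\le0}\omega_j(g_j-w_j)z^j$ has modulus at most $\eps$. Subtracting it from the second polynomial in \eqref{eq:g} shows that
\[
F(z)=\sum_{j\in\Lambda}\omega_jg_jz^j+\sum_{-d<j\le0}\omega_jw_jz^j\quad\text{satisfies}\quad|F(z)|\le\eps+2 .
\]
Since $\omega_j\ge2/3$ on $\Lambda$, the coefficients of the first sum add up to some $\Sigma\ge4\sqrt h/9$. The moduli of the coefficients of the second sum add up to at most $\|W\|_*$.

Suppose first that $r=s$. Then $Q-2\cdot\mathbf 1$ has rank at most $h+2$. Apply Lemma \ref{lem:anchor} to it, with the rows $-\Lambda$ and the columns $\Lambda$ listed first. This gives $\|W\|_*\le\sqrt2\,(\eps+2)+o(1)$ as $\Theta\to\infty$, uniformly in $Q$. Evaluating $F$ at $z=1$ yields $4\sqrt h/9\le(1+\sqrt2)(\eps+2)+o(1)$. For large $\Theta$ it follows that $\eps+2\ge\sqrt h/6$.

For general $r$ we have $\|W\|_*\le\sqrt{r+1}\,(\eps+2)$. Let $z,\zeta$ be independent and uniform on the unit circle, and define the real polynomial
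\[
\psi(t)=\mathbb E\Big[F(z)\,\zeta\prod_{j\in\Lambda}\big(1+t\zeta z^j+t\bar\zeta z^{-j}\big)\Big].
\]
An integer has at most one representation as a signed sum of distinct elements of $\Lambda$. For $-1/2\le t\le1/2$ the product is therefore a probability density, and $|\psi(t)|\le\eps+2$. Also $\psi'(0)=\Sigma$. Put $D=\lceil\frac12\log_2(r+1)\rceil\ge1$. By the same uniqueness, the terms of $\psi$ of degree above $D$ involve only coefficients from the second sum in $F$, each at most once. On $[-1/2,1/2]$ they contribute at most $2^{-D-1}\|W\|_*\le(\eps+2)/2$.

By Bernstein's inequality, the derivative at $0$ of a polynomial of degree at most $D$ is bounded by $2D$ times its maximum modulus on $[-1/2,1/2]$. Applying this to the truncation of $\psi$ gives $4\sqrt h/9\le3D(\eps+2)$. As $D\le\log_2(r+1)$, the last claim follows.
\end{proof}

Together with Theorem \ref{thm:sqrt}, this shows that the worst-case value of $e_s^{\band}/e_s$ has order $\sqrt s$ when $d\ge3^{s-1}$ and $n>2d$. For large $s$, coming within a fixed factor of $e_s$ can take $\exp(c\sqrt s)$ terms of the original width, where $c>0$ depends on that factor. By Theorem \ref{thm:const}, $s$ wider terms come within a factor $9$.

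\section{Conclusion}\label{sec:end}
Structured factors cost nothing in the Frobenius norm, but they do have a price in the spectral norm. Under the zero boundary condition and for $s\le d/2$, its worst-case order is \eqref{eq:main}. For a centered PSF with $n>2d$ the price is bounded by a constant under both boundary conditions, provided that the factors may be wider than the PSF. Without that freedom it is unbounded. The examples behind the lower bounds need very large images, so they describe the limits of general guarantees and not the behavior of typical test problems.

Two questions remain open. We have not determined the worst-case value of $e_s^{\band}/e_s$ when $s$ is much larger than $\log d$. We also do not know whether, under the zero boundary condition, a number of Toeplitz terms depending only on $s$ always comes within an absolute constant factor of $e_s$. By Theorem \ref{thm:exp}, such a number would have to grow at least exponentially.

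\end{document}
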